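# Active Learning of a Two-Cluster Graphical Model with an Unknown Separator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many scalar measurements are needed to learn a Gaussian graphical model in which $p_1$ vertices, joined by weak edges of strength $\theta$, meet a large strong cluster at one unknown vertex. When this separator is known, Vats, Nowak and Baraniuk showed that active learning lowers the cost of the weak edges from at least $p\theta^{-2}\log p_1$ to $p_1\theta^{-2}\log p_1$. We prove that, under their walk-summability condition, withholding the separator removes the entire saving. Without that condition, a polynomial saving can return. For a $b$-ary tree with edge correlation $\rho$, it does so exactly when $b\rho^2>1$. The optimal cost with $K$ rounds is then, up to constants,
$$
\theta^{-2}\Big(p^{\gamma/(1-(1-\gamma)^K)}+p_1^{1-\gamma}p^{\gamma}\log p_1\Big),\qquad \gamma=\log_b\rho^{-2}.
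$$
For general strong clusters, we characterize the optimal cost up to one logarithm.

## 1 Introduction

In gene expression studies and sensor networks, each recorded variable has a price. When the goal is to infer the graph of dependencies, it is therefore natural to count scalar measurements, and to let earlier data decide which variables are recorded next.

Vats, Nowak and Baraniuk [1] studied this problem for graphs on $p$ vertices made of a weak cluster $V_1$ and a strong cluster $V_2$ that overlap in a separator $T$ with $|T|\le1$. Given $V_1$, $V_2$ and $T$, their algorithm spends $O(p_1\theta^{-2}\log p_1)$ scalar measurements on the weak edges, where $p_1=|V_1|$. Passive algorithms need $\Omega(p\theta^{-2}\log p_1)$. They asked how the comparison changes when the decomposition is not given [1, Section 6.3].

Later work obtained upper bounds in terms of local degrees [2], minimax lower bounds from disjoint edges and cliques [3], and improved error exponents for homogeneous Ising trees [4]. Related problems include adaptive detection of correlations among otherwise independent variables [5] and graph recovery from covariance queries [6]. Trade-offs with the number of rounds are known for causal interventions [7] and batched bandits [8]. We know of no such trade-off for undirected graphical model selection, and of no bound that captures how strong edges help to find weak ones.

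In this paper, we show that this help decides the answer. The algorithms in [1, 2] keep measuring a vertex until its edges have been determined. However, a weak edge at a vertex $u$ leaves a trace on every variable correlated with $u$. If correlations decay slowly, it is cheaper to look for this trace at a few distant vertices and then move toward its source.

We prove three main results.

- For tree-structured strong clusters, we find the optimal cost up to constants, for every $p_1$ and every number of rounds. When $p_1$ is bounded, each additional round saves a polynomial factor. Algorithms that measure every unresolved vertex gain at most a logarithm over passive learning.
- For general strong clusters, two explicit quantities determine the optimal cost up to a factor $\log p$.
- For every $\alpha$-walk-summable strong cluster, the gain over the passive bound of [1] is $O(1/(1-\alpha))$, and this is attained. For constant $\alpha$, as assumed in [1], no algorithm improves on the order of that bound.

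## 2 Graphical Models and Active Measurements

Let $X=(X_v)_{v\in V}$ be a centered Gaussian vector with unit variances and covariance $\Sigma$, where $|V|=p$. Its graph $G^*$ joins $i$ and $j$ when $(\Sigma^{-1})_{ij}\ne0$. We write $\rho_{ij|S}$ for the correlation of $X_i$ and $X_j$ given $X_S$, and $\widehat\Sigma$ for empirical covariances.

Measurement $t$ selects a set $A_t\subseteq V$ and returns a fresh copy of $X_{A_t}$. An algorithm has *budget* $q$ if $\sum_t|A_t|\le q$ always holds. It has $K$ *rounds* if its measurements form $K$ groups, and the sets in each group depend only on earlier groups and on internal randomness. It is *passive* if every $A_t$ equals $V$.

For a family of models, let $q_K$ be the least budget of a $K$-round algorithm that returns $G^*$ with probability at least $0.9$ on every member. Let $q_\infty=\min_Kq_K$. Parallel repetition reduces the error to $\delta$ at the price of a factor $O(\log(1/\delta))$.

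## 3 A Graph Family with an Unknown Separator

Fix $\lambda\in(0,1/2]$ and an integer $\eta\ge0$, and let $0<\theta\le1/4$. Split $V$ into disjoint sets $V_2$ and $W$, with $m=|W|=p_1-1\ge1$. Let $R\succeq\lambda I$ be a correlation matrix on $V_2$ with graph $G_2$. Let $U\subseteq V_2$ be a set of at least two candidate separators. The family consists of all models satisfying the following assumptions.

- **(A1)** $X_{V_2}\sim N(0,R)$, and for some $u\in U$, $X_W$ is independent of $X_{V_2\setminus\{u\}}$ given $X_u$. Put $V_1=W\cup\{u\}$, and let $G_1$ be the graph of $X_{V_1}$.
- **(A2)** $\Sigma_{V_1V_1}\succeq\lambda I$, and $u$ has a neighbor in $G_1$.
- **(A3)** Every non-adjacent pair in $G_1$ is separated by at most $\eta$ vertices. Every edge of $G_1$ has $|\rho_{ij|S}|\ge\theta$ for all $S\subseteq V_1\setminus\{i,j\}$ with $|S|\le\eta$.

By (A1), $G^*=G_1\cup G_2$ is a two-cluster graph in the sense of [1], with $T=\{u\}$. Our $\theta$ plays the role of their $\rho_1$. The assumptions imply
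$$
\Sigma_{aw}=R_{au}\Sigma_{uw}\quad(a\in V_2,\ w\in W),\qquad \max_{w\in W}|\Sigma_{uw}|\ge\theta. \tag{1}
$$
The algorithm is given $R$, $U$, $W$ and the parameters. Only $u$ and the model on $V_1$ are hidden, so our lower bounds also apply when less is known.

**The tree family.** Fix $b\ge2$ and $\rho\in(0,1)$. Let $G_2$ be the complete $b$-ary tree of height $h\ge1$, let $R_{aa'}=\rho^{\mathrm{dist}(a,a')}$, and let $U$ be the set of its $N=b^h$ leaves. We take $\lambda\le(1-\rho^2)/(1+\rho\sqrt b)^2$, which ensures $R\succeq\lambda I$ (Lemma A.3). We assume $p_1\le N$, so that $N\le p\le3N$.

Leaves have height $0$. Write $F_j$ for the set of vertices at height $j$, and $u_j$ for the ancestor of a leaf $u$ in $F_j$. When $b\rho^2>1$, define
$$
\gamma=\log_b\rho^{-2}\in(0,1),\qquad\sigma=1-\gamma,\qquad\gamma_K=\frac{\gamma}{1-\sigma^K},\qquad x_k=h\,\frac{1-\sigma^{K-k}}{1-\sigma^K}.
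$$
Then $b\rho^2=b^\sigma$, the $x_k$ decrease from $x_0=h$ to $x_K=0$, and
$$
x_{k-1}-\sigma x_k=\gamma_Kh. \tag{2}
$$

Throughout, $c$, $C$ and implied constants are positive and depend only on $\lambda$ and $\eta$, and also on $b$ and $\rho$ for trees. They never depend on $K$, $p$, $p_1$ or $\theta$.

## 4 Active Learning Algorithm

In this section, we present an algorithm for the tree family with $b\rho^2>1$. It finds a vertex of $W$ that is correlated with the tree, and then follows this correlation down to $u$.

We use the conditional independence test of [1, Algorithm 3], denoted CIT. It deletes $(i,j)$ from the complete graph if some $S$ with $|S|\le\eta$ gives an estimated $|\rho_{ij|S}|$ of at most $\theta/2$.

> **Algorithm 1.** $K$-round descent
>
> Let $i$ be the largest height with $|F_i|\ge p_1$. Let $j_k=\max\{0,\lfloor x_k-k/\gamma\rfloor\}$, and let $C_0$ be a large constant.
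>
> 1. In round 1, measure $W\cup F_i$ a total of $\lceil C_0\theta^{-2}\rho^{-2i}\log p_1\rceil$ times. Let $(\hat w,\hat u_i)$ maximize $|\widehat\Sigma_{wa}|$ over $W\times F_i$. For $j>i$, let $\hat u_j$ be the ancestor of $\hat u_i$ at height $j$.
> 2. For $k=1,\dots,K$, consider the heights $j$ with $j_k\le j<\min\{i,j_{k-1}\}$.
>    - In round $k$, draw for each such $j$ a separate batch of $\lceil C_0\theta^{-2}\rho^{-2j}(k+j-j_k)\rceil$ measurements. Measure the descendants of $\hat u_{j_{k-1}}$ at height $j$, together with $\hat w$ (with all of $W$ if $k=1$).
>    - For these $j$ in decreasing order, let $\hat u_j$ be the child $a$ of $\hat u_{j+1}$ that maximizes $|\widehat\Sigma_{\hat wa}|$ in batch $j$.
> 3. Using the data of Step 1, estimate $\Sigma_{WW}$ by $\widehat\Sigma_{WW}$ and $\Sigma_{Wu}$ by $\rho^{-i}\widehat\Sigma_{W\hat u_i}$. Apply CIT, label the separator $\hat u_0$, and return the union of the result with $G_2$.

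**Remark 4.1.** Since $\hat u_{j_0}$ is the root, the sets of round 1 do not depend on the data. Measuring the intermediate heights makes every decision in Step 2 a choice among $b$ vertices, which avoids a factor $\log p$.

## 5 Theoretical Analysis of $K$-Round Active Learning

In this section, we analyze the tree family. Sections 5.1 and 5.2 give matching sufficient and necessary conditions. Section 5.3 compares them with earlier measurement schemes.

### 5.1 Sufficient Conditions

**Theorem 5.1.** *Suppose $b\rho^2>1$. For every $K\ge1$, Algorithm 1 returns $G^*$ with probability at least $0.9$, and its budget is at most*
$$
C\theta^{-2}\big(p^{\gamma_K}+p_1^{1-\gamma}p^\gamma\log p_1\big).
$$

The proof is in Appendix B.

**Remark 5.1.** The tree and the set $W$ need not be given if all correlations within $V_1$ are at most $\rho^2$ in absolute value. The tree edges are then the only pairs with correlation above $\rho^2$. Thresholding $O(\log p)$ full measurements at $(\rho+\rho^2)/2$ finds them. Learning with no information about the decomposition thus takes one more round and $O(p\log p)$ more scalar measurements, regardless of $\theta$.

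### 5.2 Necessary Conditions

**Theorem 5.2.** *Suppose $b\rho^2>1$. For every $K\ge1$,*
$$
q_K\ge c\,\theta^{-2}\big(p^{\gamma_K}+p_1^{1-\gamma}p^\gamma\log p_1\big).
$$
*If $b\rho^2\le1$, then $q_\infty\ge c\,\theta^{-2}p\log p_1$.*

The proof, given in Appendix C, first shows that after round $k$ a cheaper algorithm knows almost nothing about $u$ below height $x_k$. This is a form of round elimination (see, e.g., [9]). The second term comes from a stopped second-moment argument. The boundary $b\rho^2=1$ is the Kesten–Stigum threshold [10].

**Remark 5.2.** Since $\gamma\sigma^K\le\gamma_K-\gamma\le\sigma^K$, the two theorems give, for $b\rho^2>1$,
$$
q_\infty\asymp\theta^{-2}p_1^{1-\gamma}p^\gamma\log p_1 .
$$
This is a weighted geometric mean of the active and passive bounds in [1]. For bounded $p_1$, we have $q_K=O(q_\infty)$ if and only if $K\ge\log\log p/\log(1/\sigma)-O(1)$.

**Remark 5.3.** Take $b=2$, $\rho^4=1/2$ and $p_1=2$, so that $G^*$ is a tree of maximum degree three with one weak edge. For $K=1,2,3,4$, the optimal cost is of order $\theta^{-2}$ times $p$, $p^{2/3}$, $p^{4/7}$ and $p^{8/15}$. With unlimited rounds it is $\theta^{-2}p^{1/2}$. These particular exponents also arise for batched bandits [8], from a recursion like (2).

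### 5.3 Comparison to Passive and Active-Vertex Algorithms

On the tree family, passive algorithms need $\Omega(\theta^{-2}p\log p)$ scalar measurements, by Fano's inequality and (5) below.

Say that an algorithm follows the *active-vertex rule* if, whenever it first leaves a vertex out of a measurement, the output edges at that vertex are already determined. Active sets are defined this way in [1], and vertices are settled this way in [2].

**Theorem 5.3.** *For any $R$ and $U$, an algorithm that follows the active-vertex rule and succeeds with probability $0.9$ has budget at least $|U|/(200\theta^2)$.*

The proof is in Appendix D. When $b\rho^2>1$ and $p_1\le p^{1-\Omega(1)}$, two rounds of Algorithm 1 are therefore polynomially cheaper than any such algorithm, however many rounds it uses.

## 6 General Strong Clusters

We now allow any $R\succeq\lambda I$. For a linear form $Y$ in $X_{V_2}$, write $\|Y\|^2=\mathbb EY^2$ and $\Pi_AY=\mathbb E[Y\mid X_{A\cap V_2}]$. Let $r_A(u)=\|\Pi_AX_u\|^2$ be the variance of $X_u$ explained by $A$. Define
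$$
\Phi=\max_\mu\ \min_{\emptyset\ne A\subseteq V_2}\frac{|A|+m}{\mathbb E_{u\sim\mu}\,r_A(u)},\qquad
\Psi=\sup_\nu\ \min_{a\in V_2}\frac1{\mathrm{Var}_{(u,s)\sim\nu}(sR_{ua})}.
$$
Here $\mu$ ranges over distributions on $U$. The distribution $\nu$ is finitely supported on $U\times[1,2]$ and gives each vertex total mass at most $1/2$. Informally, $\Phi$ is the cost of detecting the link between the clusters, and $\Psi$ is the cost of telling candidate separators apart.

### 6.1 Necessary and Sufficient Conditions

**Theorem 6.1.** $\ c\,\theta^{-2}(\Phi+\Psi)\le q_\infty\le C\theta^{-2}(\Phi+\Psi)\log p$.

The proof is in Appendix E. Its search step adapts the weighted-hypothesis method of noisy generalized binary search [11] and the treatment of heavy vertices in graph search [12].

Locating the separator can be much harder than detecting the link. If all off-diagonal entries of $R$ equal $1/2$, $U=V_2$ and $m=1$, then $\Phi\le8$ while $\Psi\ge4|V_2|$. A thin junction tree prevents this.

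**Theorem 6.2.** *If $G_2$ has maximum degree $d$ and a junction tree with clusters of size at most $\tau$, then $\Psi\le16(d+1)\tau^2\lambda^{-2}\Phi$.*

The proof is in Appendix F. For bounded $d$, $\tau$ and $p_1$, inequality (4) and duality now show that $\theta^2q_\infty$ is, up to a factor $O(\log p)$, the value of the linear program
$$
\min\Big\{\sum_ay_a:\ y\ge0,\ \sum_ay_aR_{ua}^2\ge1\text{ for all }u\in U\Big\}.
$$

### 6.2 Walk-Summable Models

Let $\Theta$ be $R^{-1}$ rescaled to unit diagonal. The strong cluster is *$\alpha$-walk-summable* if the entrywise absolute value of $I-\Theta$ has spectral norm at most $\alpha<1$. Put $B=\max_a\sum_{u\in U}R_{ua}^2$.

**Theorem 6.3.** *For every $R$ and $U$,*
$$
q_\infty\ge\frac{c\,|U|\,\theta^{-2}\log p_1}{\min\{\|R\|,B\}}.
$$
*If the strong cluster is $\alpha$-walk-summable, then $q_\infty\ge c(1-\alpha)|U|\theta^{-2}\log p_1$.*

The proof is in Appendix C. For constant $\alpha$ and $|U|\asymp p$, this matches the passive necessary condition of [1]. The saving proved there thus depends on knowing $T$, for every such strong cluster.

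**Remark 6.1.** The factor $1-\alpha$ is sharp. For a tree with $b\rho^2>1$, the matrix $I-\Theta$ is entrywise nonnegative. Its smallest valid $\alpha$ therefore satisfies
$$
1-\alpha=\lambda_{\min}(\Theta)\ge\lambda/\|R\|\ge cN^{-\sigma},
$$
by Lemma A.3. When $p_1=2$, Theorem 6.3 then matches Remark 5.2.

## 7 Conclusions

We have shown that the price of an unknown separator is set by the correlations in the strong cluster. When they decay quickly, the passive lower bound of [1] holds for all active algorithms. When they decay slowly, polynomial savings are possible, but only by leaving unresolved vertices unmeasured.

Two directions remain open. First, the upper bound in Theorem 6.1 assumes that $R$ and $W$ are known, and it does not control running time or rounds. Second, we have treated only separators of size one.

## A Preliminary Lemmas

We use Bernstein's inequality [13, Theorem 2.8.2] in the following form. Let $(\xi_t,\xi_t')$ be independent pairs of standard normal variables, possibly correlated within each pair. If $|a_t|\le1$, $n=\sum_ta_t^2$ and $0<\epsilon\le1$, then
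$$
\mathbb P\Big(\Big|\sum_ta_t(\xi_t\xi_t'-\mathbb E\xi_t\xi_t')\Big|>\epsilon n\Big)\le2e^{-c\epsilon^2n}. \tag{3}
$$
Since every principal submatrix of $R$ is at least $\lambda I$, we also have
$$
\|\Pi_AY\|^2\le\lambda^{-1}\sum_{a\in A\cap V_2}\mathrm{Cov}(Y,X_a)^2. \tag{4}
$$

**Lemma A.1.** *There is $\epsilon_0=\epsilon_0(\lambda,\eta)>0$ such that CIT returns $G_1$ from any symmetric estimate of $\Sigma_{V_1V_1}$ with entrywise error at most $\epsilon_0\theta$.*

*Proof.* Each $\rho_{ij|S}$ is a smooth function of a principal submatrix of order at most $\eta+2$. It is Lipschitz on the compact convex set of symmetric matrices with spectrum in $[\lambda/2,\eta+3]$. For small $\epsilon_0$, every estimate is thus within $\theta/3$ of the truth, and (A3) applies. ∎

The lower bounds use the following models. For $w\in W$ and a linear form $Y$ with $\|Y\|\le1/2$, let $P_{w,Y}$ be the law under which
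$$
X_{V_2}\sim N(0,R),\qquad X_w=Y+\sqrt{1-\|Y\|^2}\,\xi_w,\qquad X_{w'}=\xi_{w'}\quad(w'\in W\setminus\{w\}),
$$
with independent standard normal $\xi$'s. Write $P_0$ when $Y=0$. For $u\in U$ and $s\in[1,2]$, the law $P_{w,s\theta X_u}$ satisfies (A1)–(A3), and its graph $G_1$ has the single edge $(u,w)$.

A *transcript* consists of the algorithm's random seed and all its observations. The next lemma is the usual chain-rule argument for adaptive sensing (see [5]).

**Lemma A.2.** *Draw an index $\omega$ from a prior. Let $\mathbb P_\omega$ be the law of the transcript under a model $P_{w,Y}$ determined by $\omega$. Let $\bar{\mathbb P}_\omega$ be its law when measurement $t$ is instead drawn from $P_{w,Y_t}$, where $Y_t$ may depend on $\omega$ and on the past. Suppose events $E_\omega$ satisfy $\mathbb P_\omega(E_\omega)\ge0.9$, while $\bar{\mathbb P}_\omega(E_\omega)$ has average at most $3/4$. Then, averaging also over $\omega$,*
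$$
\bar{\mathbb E}\sum_t\mathbf 1\{w\in A_t\}\,\|\Pi_{A_t}(Y-Y_t)\|^2\ge1/50 .
$$

*Proof.* Under $P_{w,Y}$, the law of $X_{A\setminus\{w\}}$ does not depend on $Y$. Given these variables, $X_w\sim N(y,v)$, where $y=\Pi_AY$ and $v=1-\|y\|^2\in[3/4,1]$. Define $y'$ and $v'$ likewise for $Y'$, so that $|v-v'|\le\|y-y'\|$.

If $w\notin A$, the two laws of $X_A$ agree. If $w\in A$, their Kullback–Leibler divergence is
$$
\frac{\|y-y'\|^2}{2v'}+\frac12\Big(\frac v{v'}-1-\log\frac v{v'}\Big)\le2\|\Pi_A(Y-Y')\|^2, \tag{5}
$$
where we used $x-\log(1+x)\le x^2$ for $x\ge-1/4$.

By Pinsker's and Jensen's inequalities, the average of $\mathrm{KL}(\bar{\mathbb P}_\omega\|\mathbb P_\omega)$ is at least $2(0.15)^2$. The chain rule and (5) finish the proof. ∎

Unless stated otherwise, $E_\omega$ is the event that the output is the graph of model $\omega$.

**Lemma A.3.** *In the tree family, put $Z_{u,j}=X_u-\rho^jX_{u_j}$ for $u\in U$.*

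*(a) $\|R^{-1}\|\le(1+\rho\sqrt b)^2/(1-\rho^2)$. If $b\rho^2>1$, then $\|R\|\le CN^\sigma$.*

*(b) If $b\rho^2\le1$, then $B\le1/(1-\rho^2)$.*

*(c) If $b\rho^2>1$, then $\sum_{u\in U}\|\Pi_{A\cup F_j}Z_{u,j}\|^2\le C|A|b^{\sigma j}$ for all $A$ and $j$.*

*Proof.* (a) Let $(Jx)_a$ be the value of $x$ at the parent of $a$, and zero at the root. Then $\|J\|\le\sqrt b$ and $J^{h+1}=0$. The coordinates of $(I-\rho J)X$ are independent, with variances in $[1-\rho^2,1]$. This gives the first bound, and also $\|R\|^{1/2}\le\sum_{l\le h}(\rho\sqrt b)^l$.

(b) Let $a$ have height $k$. At most $b^l$ leaves have their lowest common ancestor with $a$ at height $l\ge k$, and they lie at distance $2l-k$ from $a$. They contribute at most $(b\rho^2)^l\rho^{2(l-k)}$ to $\sum_uR_{ua}^2$. Sum over $l$.

(c) We have $\mathrm{Cov}(Z_{u,j},X_a)=R_{ua}-\rho^jR_{u_ja}\in[0,R_{ua}]$. It vanishes when the path from $u$ to $a$ contains $u_j$. This happens whenever $l\ge j$, and in particular for $a\in F_j$. The count in (b) therefore gives
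$$
\sum_u\mathrm{Cov}(Z_{u,j},X_a)^2\le b^{\sigma j}/(1-\rho^2).
$$
Now apply (4). ∎

## B Proof of Theorem 5.1

**Steps 1 and 3.** Let $\epsilon=\min\{\epsilon_0,(1-\rho^2)/4\}$. We have $p_1\le|F_i|<bp_1$. By (3) and a union bound, with probability at least $0.99$ all empirical covariances in Step 1 have error at most $\epsilon\theta\rho^i$.

Let $\theta^*=\max_w|\Sigma_{uw}|\ge\theta$. By (1), $\max_w|\Sigma_{wa}|$ equals $\theta^*\rho^i$ for $a=u_i$, and is at most $\theta^*\rho^{i+2}$ for every other $a\in F_i$. Hence $\hat u_i=u_i$ and
$$
|\Sigma_{u\hat w}|\ge\theta^*-2\epsilon\theta\ge\theta/2.
$$
The estimates in Step 3 have error at most $\epsilon\theta$. By Lemma A.1, the output is correct provided that $\hat u_0=u$.

**Step 2.** The $j_k$ are nonincreasing from $h$ to $0$, so each $j<i$ is handled in exactly one round $k$. Suppose $\hat u_{j+1}=u_{j+1}$. Then $|\Sigma_{\hat wa}|$ is larger at $a=u_j$ than at any sibling, by at least $(1-\rho^2)\theta\rho^j/2$.

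Batch $j$ is independent of the data that selected $\hat w$ and $\hat u_{j+1}$. By (3), a wrong child is chosen with probability at most $2b\,e^{-cC_0(k+j-j_k)}$. For large $C_0$, these probabilities sum to at most $0.01$ over $k\ge1$ and $j\ge j_k$.

**Budget.** Since $\rho^{-2i}=b^{\gamma i}\le(N/p_1)^\gamma$, Step 1 costs at most $C\theta^{-2}p_1^{1-\gamma}N^\gamma\log p_1$.

A measurement in batch $j$ of round $k$ has at most $2b^{j_{k-1}-j}$ coordinates. For $k=1$, this holds because $|F_j|\ge p_1$. The batches of round $k$ thus cost at most
$$
C\theta^{-2}\sum_{j\ge j_k}b^{j_{k-1}-\sigma j}(k+j-j_k)\le C\theta^{-2}k\,b^{j_{k-1}-\sigma j_k}.
$$
There are no batches unless $j_{k-1}>0$. In that case $j_{k-1}\le x_{k-1}-(k-1)/\gamma$ and $j_k\ge x_k-k/\gamma-1$, so (2) gives
$$
j_{k-1}-\sigma j_k\le\gamma_Kh+1/\gamma+1-k.
$$
Step 2 therefore costs at most $C\theta^{-2}N^{\gamma_K}\sum_kkb^{-k}\le C\theta^{-2}N^{\gamma_K}$. ∎

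## C Proofs of Theorems 5.2 and 6.3

Fix an algorithm with budget $q$ that succeeds with probability at least $0.9$.

### C.1 The Dependence on the Number of Rounds

Consider the tree family with $b\rho^2>1$, and suppose the algorithm has $K$ rounds. Put $l_k=\max\{1,\lceil x_k\rceil\}$. Then $h=l_0\ge\dots\ge l_K=1$, and (2) gives $l_{k-1}-\sigma l_k\ge\gamma_Kh-1$.

Fix $w$, draw $u$ uniformly from $U$, and let $Y=\theta X_u$. Define $\bar{\mathbb P}_u$ by taking $Y_t=\theta\rho^{l_k}X_{u_{l_k}}$ for all measurements of round $k$. Under $\bar{\mathbb P}$, the law of the first $k$ rounds depends on $u$ only through $u_{l_k}$. This has two consequences.

First, the output is independent of $u$ given its parent $u_1$. It is therefore correct with probability at most $1/b\le1/2$.

Second, condition on $u_{l_{k-1}}$ and on the first $k-1$ rounds. The sets of round $k$ are then fixed, and $u$ is uniform on $b^{l_{k-1}}$ leaves. Since $Y-Y_t=\theta Z_{u,l_k}$, Lemma A.3(c) bounds the conditional mean of $\|\Pi_{A_t}(Y-Y_t)\|^2$ by
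$$
C\theta^2|A_t|\,b^{\sigma l_k-l_{k-1}}\le C\theta^2|A_t|N^{-\gamma_K}.
$$
Summing over $t$ and applying Lemma A.2 gives
$$
q\ge c\,\theta^{-2}N^{\gamma_K}. \tag{6}
$$

### C.2 A Stopped Second-Moment Bound

Now let $R$ and the number of rounds be arbitrary, and let $m\ge2$. Fix $F\subseteq V_2$, and add the coordinates in $F$ to every observation free of charge. Put
$$
r_0=\max_{u\in U}r_F(u),\qquad f_A(u)=r_{A\cup F}(u)-r_F(u)\ge0,\qquad\Lambda=\tfrac1{16}\log m.
$$
Suppose that $|U|^{-1}\sum_uf_A(u)\le\beta|A|$ for all $A$.

**One measurement.** For a measurement of $A$, let $\ell_{wu}$ be the likelihood ratio of $P_{w,\theta X_u}$ to $P_0$, and let $y_u=\Pi_{A\cup F}X_u$. If $w\notin A$, then $\ell_{wu}=1$. If $w\ne w'$, then under $P_0$ the ratios $\ell_{wu}$ and $\ell_{w'u}$ are independent with mean one given $X_{V_2}$.

If $w\in A$, Mehler's formula gives
$$
\ell_{wu}=\sum_{n\ge0}(\theta\|y_u\|)^nH_n(X_w)H_n(y_u/\|y_u\|),
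$$
where the $H_n$ are the orthonormal Hermite polynomials, and $\ell_{wu}=1$ if $y_u=0$. Hence
$$
\mathbb E_0[\ell_{wu}\ell_{wu'}]=\frac1{1-\theta^2\langle y_u,y_{u'}\rangle}\le\exp\big(2\theta^2|\langle y_u,y_{u'}\rangle|\big). \tag{7}
$$

**Stopping.** At time $t$, define the *load* of $w\in W$ as $\theta^2r_0\,\#\{t'\le t:w\in A_{t'}\}$. Define the load of $u\in U$ as $\theta^2\sum_{t'\le t}f_{A_{t'}}(u)$. Both are known before outcome $t$ is seen.

Let $\mathcal H_w$ and $\mathcal H_u$ be the events that these loads ever exceed $\Lambda$. By Markov's inequality, their $P_0$-probabilities have averages at most $\theta^2r_0q/(m\Lambda)$ and $\theta^2\beta q/\Lambda$, respectively.

Let $L_{wu}$ be the product of the ratios $\ell_{wu}$ over the times at which both loads are at most $\Lambda$. Over these times, $\theta^2\sum_t\mathbf 1\{w\in A_t\}\|y_u\|^2\le2\Lambda$. Conditioning on the past one step at a time and using (7), we obtain
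$$
\mathbb E_0L_{wu}=1,\qquad\mathbb E_0L_{wu}^2\le e^{4\Lambda}=m^{1/4},\qquad\mathbb E_0[L_{wu}L_{w'u}]=1\quad(w\ne w').
$$
The probability measure $L_{wu}\,d\mathbb P_0$ agrees with the transcript law under $P_{w,\theta X_u}$ outside $\mathcal H_w\cup\mathcal H_u$. Let $E_{wu}$ be the event that the output is the graph of that model. Then
$$
0.9\le\mathbb E_0\big[L_{wu}(\mathbf 1_{\mathcal H_u}+\mathbf 1_{\mathcal H_w}+\mathbf 1_{E_{wu}})\big].
$$

**Averaging.** We average over $w$ and $u$ and bound the three terms.

- The variable $m^{-1}\sum_wL_{wu}$ has mean one and variance at most $m^{-3/4}$. The first term is thus at most $\theta^2\beta q/\Lambda+m^{-3/8}$.
- Likewise, the second term is at most $\theta^2r_0q/(m\Lambda)+\zeta$, where $\zeta^2=\max_w\mathrm{Var}_0(|U|^{-1}\sum_uL_{wu})$. If $F=\emptyset$, this term vanishes, because $r_0=0$.
- The events $E_{wu}$ are disjoint. By Cauchy–Schwarz, the third term is at most $\max_um^{-1}(\sum_w\mathbb E_0L_{wu}^2)^{1/2}\le m^{-3/8}$.

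We conclude that
$$
0.9\le\frac{16\,\theta^2q}{\log m}\Big(\beta+\frac{r_0}m\Big)+2m^{-3/8}+\zeta\,\mathbf 1\{F\ne\emptyset\}. \tag{8}
$$

### C.3 Proof of Theorem 6.3

Take $F=\emptyset$. By (4), $\sum_ur_A(u)\le|A|B/\lambda$. Also, $\sum_u\langle X_u,Y\rangle^2\le\|R\|$ whenever $\|Y\|=1$, because $R$ is the Gram matrix of the variables. Summing over an orthonormal basis of the span of $X_{A\cap V_2}$ gives $\sum_ur_A(u)\le|A|\|R\|$. We may thus take $\beta=\min\{\|R\|,B/\lambda\}/|U|$.

For $m$ above an absolute constant, (8) gives $q\ge c\,\theta^{-2}\beta^{-1}\log p_1$. For smaller $m$, the same bound follows from Lemma A.2 with fixed $w$, uniform $u$, $Y=\theta X_u$ and $Y_t=0$.

Under walk-summability, $\|\Theta^{-1}\|\le1/(1-\alpha)$. The diagonal entries of $\Theta^{-1}$ are at least one, and $R$ is its rescaling to unit diagonal. Hence $\|R\|\le1/(1-\alpha)$. ∎

### C.4 Proof of Theorem 5.2

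If $b\rho^2\le1$, combine Theorem 6.3 with Lemma A.3(b).

Suppose $b\rho^2>1$. By (6), it remains to prove $q\ge c\,\theta^{-2}m^{1-\gamma}N^\gamma\log p_1$. For bounded $m$, this follows from (6), since $\gamma_K\ge\gamma$. So let $m$ be large.

Put $D=\lfloor\log_bm\rfloor$, $j=h-D\ge1$ and $F=F_j$. Then
$$
r_0=\rho^{2j}\le(m/N)^\gamma,\qquad f_A(u)=\|\Pi_{A\cup F}Z_{u,j}\|^2.
$$
By Lemma A.3(c), we may take $\beta=Cb^{\sigma j}/N=Cr_0b^{-D}\le Cbr_0/m$.

To bound $\zeta$, consider leaves $u$ and $u'$ with different ancestors at height $j+\lceil D/2\rceil$. They are separated by $F$, so their conditional covariance given $X_{(A\cup F)\cap V_2}$ is zero. Hence $\langle y_u,y_{u'}\rangle=R_{uu'}\in[0,r_0\rho^D]$.

At most $\Lambda/(\theta^2r_0)$ measurements of $w$ enter $L_{wu}$ or $L_{wu'}$. By (7), $\mathbb E_0[L_{wu}L_{wu'}]\le e^{2\Lambda\rho^D}$.

The remaining pairs form a fraction $b^{-\lfloor D/2\rfloor}\le b\,m^{-1/2}$ of all pairs. For them, Cauchy–Schwarz gives $\mathbb E_0[L_{wu}L_{wu'}]\le m^{1/4}$. Thus
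$$
\zeta^2\le e^{2\Lambda\rho^D}-1+b\,m^{-1/4},
$$
which tends to zero as $m\to\infty$. For large $m$, (8) now gives
$$
q\ge c\,\theta^{-2}(m/r_0)\log m\ge c\,\theta^{-2}m^{1-\gamma}N^\gamma\log m.\qquad∎
$$

## D Proof of Theorem 5.3

Let $n=\lceil4q/|U|\rceil$, and regard all sets after termination as empty. At most $|U|/4$ vertices belong to all of $A_1,\dots,A_n$. The output edges at every other vertex are determined after $n-1$ measurements.

At that time, form a list from $U\cap A_1\cap\dots\cap A_n$ and the first other vertex of $U$, if any, that has been assigned a neighbor in $W$. The list has size at most $|U|/4+1\le3|U|/4$. It contains $u$ whenever the output is correct.

Apply Lemma A.2 to the first $n-1$ measurements, with fixed $w$, uniform $u$, $Y=\theta X_u$, $Y_t=0$, and the event that $u$ is listed. We get $\theta^2(n-1)\ge1/50$. Since $n-1<4q/|U|$, the claim follows. ∎

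## E Proof of Theorem 6.1

### E.1 Necessity

Let $\Phi(\mu)\ge m+1$ be the inner minimum in the definition of $\Phi$. If the maximizing $\mu$ has an atom above $1/2$, then taking $A$ to be that vertex gives $\Phi\le2(m+1)$, and we replace $\mu$ by the uniform distribution. In either case, we obtain $\mu$ with atoms at most $1/2$ and $\Phi(\mu)\ge\Phi/2$.

Apply Lemma A.2 with uniform $w$, independent $u\sim\mu$, $Y=\theta X_u$ and $Y_t=0$. The reference transcript is independent of $(w,u)$. A measurement of $A$ contributes at most
$$
\theta^2\,\frac{|A\cap W|}m\cdot\frac{|A\cap V_2|+m}{\Phi(\mu)}\le\frac{2\theta^2|A|}\Phi.
$$
Hence $q\ge c\,\theta^{-2}\Phi$.

Next fix $w$ and an admissible $\nu$. Draw $(u,s)\sim\nu$, and take $Y=\theta sX_u$. Let every $Y_t$ equal the fixed linear form $\theta\sum_{u',s'}\nu(u',s')s'X_{u'}$. The reference transcript is again independent of the index. By (4), a measurement of $A$ contributes at most $\theta^2\lambda^{-1}|A|\max_a\mathrm{Var}_\nu(sR_{ua})$. Hence $q\ge c\,\theta^{-2}\Psi$.

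### E.2 Sufficiency

We first note that $1/4\le\Psi\le2p/\lambda^2$. The lower bound holds because $|sR_{ua}|\le2$. For the upper bound, take two independent draws from $\nu$. Their vertices differ with probability at least $1/2$, so
$$
\sum_a\mathrm{Var}_\nu(sR_{ua})=\tfrac12\mathbb E\|R(se_u-s'e_{u'})\|_2^2\ge\lambda^2/2.
$$

**Step 1: finding $\hat w$ with $|\Sigma_{u\hat w}|\ge\theta/2$.** By linear programming duality, there are weights $z_A\ge0$ such that
$$
\sum_Az_A(|A|+m)=\Phi,\qquad\sum_Az_Ar_A(v)\ge1\quad\text{for all }v\in U.
$$
Let $n=C\theta^{-2}\log p$, and list each $A$ an independent Poisson$(nz_A)$ number of times. By the Markov and Chernoff inequalities, with probability at least $1/2-pe^{-n/8}>0$ the list satisfies
$$
\sum_t(|A_t|+m)\le2n\Phi,\qquad n_v:=\sum_tr_{A_t}(v)\ge n/2\quad\text{for all }v\in U.
$$
Fix such a list and measure the sets $A_t\cup W$. Put
$$
Q_{vw}=n_v^{-1/2}\sum_t(\Pi_{A_t}X_v)X_w,
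$$
where term $t$ is evaluated on measurement $t$. By (1),
$$
\mathbb EQ_{vw}=\Sigma_{uw}\,n_v^{-1/2}\sum_t\langle\Pi_{A_t}X_v,\Pi_{A_t}X_u\rangle.
$$
Cauchy–Schwarz gives $|\mathbb EQ_{vw}|\le|\Sigma_{uw}|\sqrt{n_u}$, with equality for $v=u$. By (3), with probability at least $0.99$ every $Q_{vw}$ is within $\theta\sqrt{n/2}/4\le\theta\sqrt{n_u}/4$ of its mean. A maximizer $(v,\hat w)$ of $|Q_{vw}|$ then has $|\Sigma_{u\hat w}|\ge\theta/2$.

**Step 2: searching at a given scale.** Suppose $\Sigma_{u\hat w}=\vartheta s^*$, where $\vartheta$ is known, $0<|\vartheta|\le1$, and $s^*\in[1,1+\lambda/2]$. We find $u$ with $n=\lceil C_1\vartheta^{-2}\Psi\log p\rceil$ queries, where $C_1$ is a large constant.

A query at $a\in V_2$ measures $\{a,\hat w\}$ and records $y=X_{\hat w}\,\mathrm{sign}(X_a)$. In law,
$$
y=\Sigma_{a\hat w}|\xi|+(1-\Sigma_{a\hat w}^2)^{1/2}\xi'
$$
for independent standard normals $\xi,\xi'$. Its mean is $g^*(a)=\kappa\vartheta s^*R_{ua}$, where $\kappa=\sqrt{2/\pi}$. Since $y$ is a 1-Lipschitz function of $(\xi,\xi')$, the noise $\varepsilon=y-g^*(a)$ satisfies $\mathbb Ee^{x\varepsilon}\le e^{x^2/2}$.

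Take as hypotheses the pairs $(v,s)$ with $v\in U$ and $s$ in a grid of $[1,1+\lambda/2]$ of mesh $1/(|\vartheta|\sqrt n)$. Their number $M_0$ satisfies $\log M_0\le C(\log p+\log C_1)$, by the bound on $\Psi$. Hypothesis $(v,s)$ predicts $g(a)=\kappa\vartheta sR_{va}$. Before query $t$, give it probability
$$
\nu_t(v,s)\propto\exp\Big(-\tfrac14\sum_{t'<t}(y_{t'}-g(a_{t'}))^2\Big).
$$
Call a vertex the *leader* if its total mass exceeds $1/2$. Query the leader if there is one, and otherwise a vertex $a$ maximizing $\mathrm{Var}_{\nu_t}(sR_{va})$. At the end, return the most frequent leader.

Put $\Delta_t=g(a_t)-g^*(a_t)$ and $\delta_t=\mathbb E_{\nu_t}\Delta_t^2$. If there is no leader, then $\delta_t\ge\kappa^2\vartheta^2/\Psi$. If the leader is $v\ne u$, then $|R_{uv}|\le1-\lambda$ gives $s-s^*R_{uv}\ge\lambda/2$, so $\delta_t\ge\kappa^2\vartheta^2\lambda^2/8$. Thus $\delta_t\ge c\vartheta^2/\Psi$ whenever $u$ is not the leader.

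Define
$$
M_t=\sum_{(v,s)}\exp\Big(\sum_{t'\le t}\big(\tfrac12\Delta_{t'}\varepsilon_{t'}-\tfrac14\Delta_{t'}^2\big)\Big).
$$
The summands of $M_{t-1}$ are proportional to $\nu_t$. Since $|\Delta_t|\le2$, each new factor has conditional mean at most $e^{-\Delta_t^2/8}\le1-\Delta_t^2/16$. So $M_t\exp(\sum_{t'\le t}\delta_{t'}/16)$ is a supermartingale. With probability at least $0.99$, its value at time $n$ is at most $100M_0$.

For the hypothesis $(u,s)$ with $s$ nearest to $s^*$, we have $\sum_t\Delta_t^2\le1$. Chebyshev's inequality for the martingale $\sum_t\Delta_t\varepsilon_t$ then gives $M_n\ge e^{-6}$ with probability at least $0.99$.

On both events, $\sum_t\delta_t\le16(\log(100M_0)+6)$. The number of steps at which $u$ is not the leader is then at most $C\vartheta^{-2}\Psi(\log p+\log C_1)$. For large $C_1$, this is less than $n/2$, so the search returns $u$.

**Step 3: removing the knowledge of the scale.** Let $\theta_l=\frac\theta2(1+\lambda/2)^l$. Run Step 2 with $\vartheta=\pm\theta_l$ for all $l\ge0$ such that $\theta_l\le1$. The costs form a geometric series with sum $O(\theta^{-2}\Psi\log p)$. One run, say at level $l^*$, meets the assumption of Step 2.

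Process the returned vertices in order of decreasing $l$, keeping one current vertex. Compare it with each new vertex using $\lceil C\theta_l^{-2}(l+1)\rceil$ fresh measurements of both together with $\hat w$. Keep the one with the larger $|\widehat\Sigma_{v\hat w}|$.

For $l\le l^*$ and $v\ne u$, we have $|\Sigma_{u\hat w}|-|\Sigma_{v\hat w}|\ge\lambda\theta_l$. By (3), with probability at least $0.99$ the vertex $u$ wins all its comparisons from level $l^*$ onward. The comparisons cost $O(\theta^{-2})$.

**Step 4: learning $G_1$.** Measure $W$ and the surviving vertex $\lceil C\theta^{-2}\log p_1\rceil$ times, and apply CIT. By (3) and Lemma A.1, this succeeds with probability at least $0.99$. It costs $O(\theta^{-2}\Phi\log p)$, since $\Phi\ge p_1$.

The total error probability is at most $0.05$, and the total budget is $O(\theta^{-2}(\Phi+\Psi)\log p)$. ∎

## F Proof of Theorem 6.2

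Fix an admissible $\nu$ with vertex marginal $\mu$. A graph of treewidth less than $\tau$ has a set $S$ of at most $\tau$ vertices whose removal leaves components of $\mu$-mass at most $1/2$ [14, Lemma 7.19]. Partition $V_2$ into these components and the singletons of $S$. Every part has mass at most $1/2$.

Choose $A$ with $\mathbb E_\mu r_A(u)\ge(|A|+m)/\Phi$. Let $A'$ consist of $A$, $S$ and the neighbors of $S$, so that $|A'|\le(d+1)\tau(|A|+m)$.

We first show that
$$
r_{A'}(u)-r_S(u)\ge(\lambda/\tau)\,r_{A'}(u)\qquad\text{for }u\notin S. \tag{9}
$$
Write $y=\Pi_SX_u=z^\top X_S$ and $y'=\Pi_{V_2\setminus S}\,y$. Then
$$
\|y-y'\|^2\ge\lambda\|z\|_2^2\ge(\lambda/\tau)\|y\|^2,
$$
so $\|y'\|^2\le(1-\lambda/\tau)\|y\|^2$. By the Markov property, $y'$ involves only neighbors of $S$. Therefore
$$
\|y\|^2=\langle y,X_u\rangle=\langle y',X_u\rangle=\langle y',\Pi_{A'}X_u\rangle\le\|y'\|\,r_{A'}(u)^{1/2}.
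$$
This gives $r_S(u)\le(1-\lambda/\tau)r_{A'}(u)$, which is (9).

Now draw $(u,s)$ and $(u',s')$ independently from $\nu$, and put $Y=\Pi_{A'}(sX_u-s'X_{u'})$. Suppose $u$ and $u'$ lie in different parts. Their conditional covariances given $X_S$ and given $X_{A'}$ both vanish. Hence $(\Pi_{A'}-\Pi_S)X_u$ and $(\Pi_{A'}-\Pi_S)X_{u'}$ are orthogonal. There are three cases.

- If $u\notin S$, then (9) gives $\|Y\|^2\ge(\lambda/\tau)r_{A'}(u)$.
- If $u,u'\in S$, then $\|Y\|^2\ge\lambda$.
- If $u\in S$ and $u'\notin S$, put $x=s'r_{A'}(u')^{1/2}$. Then $\|Y\|^2\ge\lambda x^2/\tau$ by (9), and $\|Y\|\ge1-x$ by the triangle inequality. So $\|Y\|^2\ge\lambda/(4\tau)$.

In every case, $\|Y\|^2\ge\lambda r_A(u)/(4\tau)$. Given $u$, the vertex $u'$ lies in another part with probability at least $1/2$. Combining this with (4), we get
$$
\frac{\lambda(|A|+m)}{8\tau\Phi}\le\mathbb E_{\nu\otimes\nu}\|Y\|^2\le\frac{2|A'|}\lambda\max_a\mathrm{Var}_\nu(sR_{ua}).
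$$
Rearranging and taking the supremum over $\nu$ gives $\Psi\le16(d+1)\tau^2\lambda^{-2}\Phi$. ∎
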